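# Robust Equilibria under State Uncertainty: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in multi-agent reinforcement learning (MARL) often act on observations that an attacker can alter. He et al. (2023) model this by a Markov game with state perturbation adversaries (MG-SPA). Their main theorem asserts that a Bellman equation determines the optimal value and that a robust equilibrium exists. That theorem cannot be proved at full strength, because it is false: a two-state game satisfies all its assumptions and violates three of its four parts. We then prove a corrected theorem, in which an agent's decision rule may depend on the true state and the characterization of equilibria includes a saddle condition. The proof takes about a page, uses one identity and the fixed-point theorems of Banach and Brouwer, and needs neither a common reward nor bijective perturbations. We also prove results that remain valid when the true state is hidden.

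## 1 Introduction

A policy that works well with accurate sensors can fail when its inputs are corrupted. Consider a robot at a fork, with one branch open and the other blocked. If we fix which branch is open and ask for the best policy, the answer ignores the sensor and always takes that branch. No attack can hurt this policy. But the two possible states call for different policies, and a robot with a jammed sensor cannot tell which one to use. Solving the problem one state at a time therefore does not solve the robot's problem.

This distinction decides the status of the main theorem of He et al. (2023, Theorem 4.7). Its proof solves an extensive-form game at each true state and treats the solutions as one policy that reads only the perturbed state.

**Contributions:** We do not give a simpler proof of the theorem as published. We disprove it (Theorem 4.6) and give a short, self-contained proof of a corrected version of all four parts (Theorem 4.8). For the original policies, the same argument shows that the Bellman solution is an upper bound on the optimal value and gives a criterion for equality (Corollary 4.9). Finally, memory alone does not restore existence, and neither does fixing an initial distribution, but the two together do (Section 4.3).

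**Organization:** Section 2 reviews earlier work and Section 3 states our tools. Section 4 contains the model and the results. Sections 5 and 6 discuss their scope. Appendix A contains the proofs not given in the main text.

## 2 Related work

**Robust Reinforcement Learning:** Zhang et al. (2020) show that a single agent under observation attacks may have no Markov policy that is optimal from every state. Kaplowitz et al. (2026, Theorem 2.3 and Lemma 2.1) extend this to history-dependent policies. They also show that a history-dependent equilibrium exists once the initial distribution is fixed.

**Robust Multi-Agent Reinforcement Learning:** The closest work is Han et al. (2024, Theorems 4.5 and 4.7). They prove that the robust Bellman equation has a unique solution when the other players are fixed. They also show that equilibria can fail to exist because the stage equilibria of different states conflict. They cite the theorem of He et al. as a positive result under a bijectivity condition. The non-existence phenomenon and its explanation belong to these three papers. Our example is a stripped-down one of the same kind. It shows that bijectivity gives no protection, and that the two characterization statements fail along with existence.

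**Game Theory and MARL:** Our contraction and comparison arguments go back to Shapley (1953). Existence in Theorem 4.8 is a case of the theorem of Fink (1964), which we prove directly instead of citing. Brouwer's theorem was used for equilibria by Nash (1951), and for stochastic games by Deng et al. (2023), among others. Barakat et al. (2026) apply it to a projected policy gradient, for more general utilities. We use the same projection device, standard for variational inequalities, on the coefficients of the one-step return. This avoids their gradient domination inequality and their passage through initial distributions.

## 3 Preliminary

Inequalities between vectors are componentwise, and $\Delta(Z)$ denotes the set of distributions on a finite set $Z$.

**Discounted returns.** Let $P$ be a stochastic matrix, $r$ a vector and $0\le\gamma<1$. Put $Tw=r+\gamma Pw$ and $v=\sum_{t\ge0}\gamma^tP^tr$, so that $Tv=v$. For every vector $w$, telescoping gives

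$$v-w=\sum_{t\ge0}\gamma^tP^t(Tw-w). \tag{1}$$

If $Tw-w$ has one sign, so does every term. Keeping only the first term gives

$$Tw\ge w\ \Rightarrow\ v\ge Tw\ge w,\qquad\qquad Tw\le w\ \Rightarrow\ v\le Tw\le w. \tag{2}$$

**Fixed points.** A contraction of $\mathbb R^n$ in the maximum norm has exactly one fixed point (Banach). A continuous self-map of a nonempty compact convex set $K\subset\mathbb R^n$ has a fixed point (Brouwer). The Euclidean projection onto $K$ is continuous, and

$$z=\operatorname{proj}_K(z+g)\ \Rightarrow\ \langle g,z'\rangle\le\langle g,z\rangle\quad\text{for all }z'\in K. \tag{3}$$

**Finite games.** Every finite extensive-form game with perfect recall has a Nash equilibrium in behavioral strategies (Nash, 1951; Kuhn, 1953). We use this only for Proposition 4.12.

## 4 Methodology

We first recall the model. We then state the published claim, refute it and correct it. History-dependent policies are treated last.

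### 4.1 Markov Game with State Perturbation Adversaries

There are $N$ agents, each paired with an adversary. The state set $S$ and the action sets $A^i,B^i$ are finite and nonempty, and $0\le\gamma<1$. At state $s$, adversary $i$ chooses $b^i\in B^i$. Agent $i$ observes $f(s,b^i)\in S$ and chooses $a^i\in A^i$. The agent receives $r^i(s,a,b)$, its adversary receives the negative, and the next state has law $p(\cdot\mid s,a,b)$. Players randomize independently.

A *rule* for agent $i$ maps observations to mixed actions, so it is an element of $X^i=\Delta(A^i)^S$. An *ordinary policy* $\pi^i$ is a single rule, used at every true state. These are the agent policies of He et al. A policy $\rho^i$ of adversary $i$ specifies $\rho^i_s\in Y^i=\Delta(B^i)$ for each $s$.

Write $\pi^i_s$ for the rule used at true state $s$. For an ordinary policy, $\pi^i_s=\pi^i$. A joint policy $d=(\pi,\rho)$ has the one-step operator

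$$T^i_dw(s)=\sum_{a,b}\Big(\prod_{j=1}^N\rho^j_s(b^j)\,\pi^j_s\big(a^j\mid f(s,b^j)\big)\Big)\Big[r^i(s,a,b)+\gamma\sum_{s'}p(s'\mid s,a,b)\,w(s')\Big]. \tag{4}$$

This has the form $T^i_dw=r^i_d+\gamma P_dw$ with $P_d$ stochastic.

**Definition 4.1 (Value Functions).** The value of $d$ for agent $i$ is $v^{d,i}=(I-\gamma P_d)^{-1}r^i_d$. Given a *reference* joint policy $d$, let $T^i_{x,y}$ and $v^i_{x,y}$ be the operator and value obtained when agent $i$ switches to policy $x$ and adversary $i$ switches to policy $y$. The *optimal value* relative to $d$ is

$$v^i_*(s)=\max_x\min_y v^i_{x,y}(s).$$

The extrema here and below are attained, by compactness and continuity.

**Definition 4.2 (Robust Equilibrium).** The joint policy $d=(\pi,\rho)$ is a *robust equilibrium* (RE) if, with $d$ as the reference,

$$v^i_{x,\rho^i}\le v^{d,i}\le v^i_{\pi^i,y}\qquad\text{for all }i,x,y.$$

These inequalities must hold at every initial state.

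### 4.2 Theoretical Analysis of MG-SPA

**Definition 4.3 (Minimax Operator).** Relative to a reference joint policy,

$$L^iw(s)=\max_x\min_yT^i_{x,y}w(s).$$

The *Bellman equation* is $L^iw=w$.

He et al. take the reference to be an RE. We allow any reference, so that the definitions do not presuppose existence. For $N=1$ the reference plays no role.

**Assumption 4.4.** All agents have the same reward function, and $f(s,\cdot)$ is a bijection for each $s$.

Their other assumptions (finiteness, bounded rewards and stationarity) are already part of Section 4.1.

**Claim 4.5 (He et al., 2023, Theorem 4.7).** For ordinary policies, under Assumption 4.4:

- **(C1)** A solution of the Bellman equations is the optimal value.
- **(C2)** The Bellman equations have exactly one solution.
- **(C3)** A joint policy is an RE if and only if its value is the optimal value.
- **(C4)** A mixed RE exists.

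**Theorem 4.6 (Counterexample).** *For every $\gamma\in(0,1)$, there is a two-state MG-SPA satisfying Assumption 4.4 in which (C1), (C3) and (C4) are false.*

*Proof.* Take $N=1$ and $S=A=B=\{0,1\}$. Let

$$f(s,b)=s+b \bmod 2,\qquad r(s,a,b)=\mathbf 1\{a=s\},\qquad p(s'\mid s,a,b)=\tfrac12 .$$

Assumption 4.4 holds. Indeed, $f$ is the perturbation that He et al. use in their own two-state example. Put $c=\frac{\gamma}{2(1-\gamma)}$, the return from guessing correctly half the time after the first step.

Let $x^k$ be the policy that always plays $k$. Started at state $k$, it is right at the first step and with probability $\frac12$ at each later step. Hence

$$v_{x^s,y}(s)=1+c\qquad\text{for all }s,y. \tag{5}$$

Let $y^\circ$ choose $b$ by a fair coin. The observations are then fair coins independent of the states, so the actions are also independent of the states. Hence

$$v_{x,y^\circ}(s)=\alpha_x(s)+c\qquad\text{for all }s,x, \tag{6}$$

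where $\alpha_x\in\Delta(\{0,1\})$ is the law of the first action. This law does not depend on the initial state.

*(C4) fails.* If $(\pi,\rho)$ were an RE, then for both values of $s$,

$$1+c=v_{x^s,\rho}(s)\le v_{\pi,\rho}(s)\le v_{\pi,y^\circ}(s)=\alpha_\pi(s)+c .$$

This contradicts $\alpha_\pi(0)+\alpha_\pi(1)=1$.

*(C1) fails.* By (5) and (6), $v_*\equiv1+c$. At state $s$, the policy $x^s$ attains the maximum in Definition 4.3, so $Lw(s)=1+\frac\gamma2\big(w(0)+w(1)\big)$. The Bellman equation is therefore solved by $u\equiv\frac1{1-\gamma}=1+2c$, which differs from $v_*$.

*(C3) fails.* Let the agent play its observation, and let the adversary choose $b=1$ with probability $\eta$. The value is $\frac{1-\eta}{1-\gamma}$ at both states. It equals $v_*$ for $\eta=\gamma/2$ and $u$ for $\eta=0$. Neither joint policy is an RE, since there is none. So (C3) fails whether "optimal value" is read as $v_*$ or as $u$. ∎

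Adding agents whose actions have no effect refutes (C4) for every $N$.

The published argument breaks at Lemma A.7 of He et al. Their extensive-form game is defined at a fixed true state, so the rule it produces depends on that state. In the example, it must play $0$ at state $0$ and $1$ at state $1$, whatever the observation. Such rules combine only into the following kind of policy.

**Definition 4.7 (State-indexed Policy).** A *state-indexed policy* of agent $i$ is an arbitrary family $(\pi^i_s)_{s\in S}$ of rules in $X^i$.

Formula (4) and Definitions 4.1–4.3 apply unchanged. The operator $L^i$ is the same whichever class $x$ ranges over, because only $x_s$ enters $L^iw(s)$.

**Theorem 4.8 (Corrected Theorem).** *Consider any finite MG-SPA with $0\le\gamma<1$, and let the agents' policies and deviations be state-indexed. Assumption 4.4 is not required. In parts (1) and (2), fix any reference and any agent $i$.*

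*(1) (Bellman solution) If $L^iu^i=u^i$, then $u^i=v^i_*$.*

*(2) (Existence and uniqueness) The operator $L^i$ has exactly one fixed point $u^i$.*

*(3) (Equilibrium and optimal value) A joint policy $d=(\pi,\rho)$ is an RE if and only if, with $d$ as the reference,*

$$T^i_{x,\rho^i}\,v^{d,i}\ \le\ v^{d,i}\ \le\ T^i_{\pi^i,y}\,v^{d,i}\qquad\text{for all }i,x,y. \tag{7}$$

*In that case $v^{d,i}=v^i_*$ for every $i$.*

*(4) (Existence of equilibrium) A mixed RE exists.*

*Proof sketch.* Parts (1) and (3) follow from the comparison rule (2). Part (2) holds because taking maxima and minima preserves a Lipschitz bound. For part (4), each player moves in the direction that improves its one-step return and is projected back onto its policy set. A fixed point of this map satisfies (7). The complete proof is in Appendix A.1.

The same proof shows what survives in the original model.

**Corollary 4.9 (Ordinary Policies).** *For ordinary policies in any finite MG-SPA, the following hold.*

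*(a) For each reference, $L^i$ has a unique fixed point $u^i$, and $v^i_*\le u^i$.*

*(b) If one rule attains the maximum in $L^iu^i(s)$ at all states simultaneously, then $v^i_*=u^i$. If $\gamma>0$ and all transition probabilities are positive, such a rule is necessary for equality at even one state.*

*(c) Every RE $d$ satisfies $v^{d,i}=v^i_*$ relative to $d$. Every $d$ satisfying (7) is an RE with $v^{d,i}=u^i$.*

*Proof.* See Appendix A.2.

**Remark 4.10 (The qualifications are needed).** Even for state-indexed policies, (7) cannot be replaced by equality of values. In Theorem 4.6, the joint policy with $\eta=0$ has value $u$, yet the adversary can reduce its value to zero.

Uniqueness also holds only relative to a reference. Take one state, adversaries with one action, and two agents with actions in $\{0,1\}$ and common reward $a^1a^2$. Both $(0,0)$ and $(1,1)$ are REs, and their Bellman solutions are $0$ and $1/(1-\gamma)$.

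### 4.3 Robust Equilibrium with History-dependent Policies

He et al. (2023, Section 4.3) extend Claim 4.5 to policies that read a finite window of observations. This extension also fails.

**Corollary 4.11.** *The game of Theorem 4.6 has no RE when each player may use a finite window, or the whole, of its own past observations and actions.*

*Proof.* The policies $x^0,x^1,y^\circ$ remain available, and the derivations of (5) and (6) did not assume that the opposing policy was memoryless. The same contradiction follows. ∎

We can recover existence with the state still hidden by weakening Definition 4.2. For $\mu\in\Delta(S)$, let $J^i(d)$ be agent $i$'s expected discounted return when $s_1\sim\mu$. Call $d$ a *$\mu$-equilibrium* if, for every $i$, agent $i$ cannot raise $J^i$ and adversary $i$ cannot lower it by deviating alone. A *perfect-recall policy* maps a player's entire history of own observations and actions to a mixed action.

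**Proposition 4.12.** *For every $\mu$, every finite MG-SPA has a $\mu$-equilibrium in perfect-recall policies. With ordinary policies, a $\mu$-equilibrium need not exist, even under Assumption 4.4.*

*Proof.* See Appendix A.3.

## 5 Discussion

Theorem 4.8 describes what the Bellman equation computes, but it is a weak guarantee of robustness, since a state-indexed agent has access to the true state. For an agent without that access, the Bellman solution can be too optimistic. In Theorem 4.6, the ratio $u/v_*=(1+2c)/(1+c)$ tends to $2$ as $\gamma\to1$. Convergence of a learning algorithm to the Bellman solution therefore does not by itself certify a robust policy. Condition (7) does certify one when an ordinary joint policy satisfies it. These observations do not bear on the empirical comparisons reported by He et al.

## 6 Conclusion

Of the four parts of Claim 4.5, only (C2) holds in general, and only for a fixed reference. With state-indexed policies and the saddle condition (7), all four parts have a short proof under fewer assumptions on the game. When the state stays hidden, an equilibrium exists for perfect-recall policies and a fixed initial distribution.

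## References

A. Barakat, I. Panageas and A. Varvitsiotis. Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. *AISTATS*, 2026. arXiv:2602.12181.

X. Deng, N. Li, D. Mguni, J. Wang and Y. Yang. On the complexity of computing Markov perfect equilibrium in general-sum stochastic games. *National Science Review*, 2023. arXiv:2109.01795.

A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28:89–93, 1964.

D. Fudenberg and D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 31:251–268, 1983.

S. Han, S. Su, S. He, S. Han, H. Yang, S. Zou and F. Miao. What is the solution for state-adversarial multi-agent reinforcement learning? *TMLR*, 2024. arXiv:2212.02705.

S. He, S. Han, S. Su, S. Han, S. Zou and F. Miao. Robust multi-agent reinforcement learning with state uncertainty. *TMLR*, 2023. arXiv:2307.16212.

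B. G. Kaplowitz, D. Bohnet Zurcher, A. Agrawal, T. Jafari, C. Schroeder de Witt and P. W. Goldberg. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.

H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, 193–216, 1953.

J. Nash. Non-cooperative games. *Annals of Mathematics*, 54:286–295, 1951.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39:1095–1100, 1953.

H. Zhang, H. Chen, C. Xiao, B. Li, M. Liu, D. Boning and C.-J. Hsieh. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020. arXiv:2003.08938.

## Appendix A: Theory

We use two properties of formula (4). The number $T^i_dw(s)$ depends on $d$ only through its components at $s$, and it is linear in each of those $2N$ components separately. We omit the index $i$ from operators and values when it is fixed.

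### A.1 Proof of Theorem 4.8

#### A.1.1 Bellman solution

Suppose $Lu=u$. Given any $x$, choose $y_s$ at each state to minimize $T_{x,y}u(s)$. Then $T_{x,y}u\le Lu=u$, so $v_{x,y}\le u$ by (2). Hence $v_*\le u$.

Next choose $x_s$ at each state to attain the maximum in $Lu(s)$. These rules form a state-indexed policy $x$. For every $y$ we have $T_{x,y}u\ge u$, so $v_{x,y}\ge u$ by (2). Hence $v_*\ge u$. ∎

#### A.1.2 Existence and uniqueness

For all $x,y,s$ and all vectors $v,w$,

$$T_{x,y}v(s)\le T_{x,y}w(s)+\gamma\|v-w\|_\infty .$$

Take the minimum over $y$ and the maximum over $x$, then exchange $v$ and $w$. This gives $\|Lv-Lw\|_\infty\le\gamma\|v-w\|_\infty$, and Banach's theorem applies. ∎

#### A.1.3 Equilibrium and optimal value

Put $w=v^{d,i}$. If (7) holds, then (2) gives $v_{x,\rho^i}\le w\le v_{\pi^i,y}$, so $d$ is an RE.

Conversely, suppose $T_{x,\rho^i}w(s)>w(s)$ for some $x$ and $s$. Let $x'$ agree with $x$ at $s$ and with $\pi^i$ elsewhere. Since $T_dw=w$, we have $T_{x',\rho^i}w\ge w$, strictly at $s$. By (2), $v_{x',\rho^i}(s)>w(s)$, so $d$ is not an RE. A violation of the adversary's inequality in (7) is handled in the same way, with the signs reversed.

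Finally, let $d$ be an RE. Then $\min_yv_{\pi^i,y}=w$, while $\min_yv_{x,y}\le v_{x,\rho^i}\le w$ for every $x$. Thus $v_*=w$. ∎

#### A.1.4 Existence of equilibrium

For each joint policy $d=(\pi,\rho)$, taken as the reference, formula (4) gives coefficient vectors $g^i_s(d)$ and $h^i_s(d)$ with

$$T^i_{x,\rho^i}v^{d,i}(s)=\langle g^i_s(d),x_s\rangle,\qquad T^i_{\pi^i,y}v^{d,i}(s)=\langle h^i_s(d),y_s\rangle .$$

Their entries are polynomials in $d$ and $v^{d,i}=(I-\gamma P_d)^{-1}r^i_d$, so they are continuous in $d$. Therefore

$$\pi^i_s\mapsto\operatorname{proj}_{X^i}\big(\pi^i_s+g^i_s(d)\big),\qquad \rho^i_s\mapsto\operatorname{proj}_{Y^i}\big(\rho^i_s-h^i_s(d)\big)$$

defines a continuous self-map of the compact convex set $\prod_{i,s}(X^i\times Y^i)$. By Brouwer's theorem it has a fixed point $d$. At that point, (3) gives, for all $i,s,x,y$,

$$\langle g^i_s,x_s\rangle\le\langle g^i_s,\pi^i_s\rangle=v^{d,i}(s)=\langle h^i_s,\rho^i_s\rangle\le\langle h^i_s,y_s\rangle .$$

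This is (7), so $d$ is an RE. ∎

### A.2 Proof of Corollary 4.9

(a) Section A.1.2 and the first paragraph of A.1.1 apply unchanged to ordinary policies.

(b) If one rule is maximizing at all states, the policy $x$ in the second paragraph of A.1.1 can be chosen ordinary. Hence $v_*=u$.

For the converse, suppose $v_*(s_0)=u(s_0)$, and let the ordinary policy $x$ attain $v_*(s_0)$. Choose $y$ as in the first paragraph of A.1.1. Then $e=T_{x,y}u-u\le0$, while $v_{x,y}(s_0)\ge u(s_0)$. Let $P$ be the transition matrix of this joint policy. By (1),

$$0\le v_{x,y}(s_0)-u(s_0)=\sum_{t\ge0}\gamma^t(P^te)(s_0)\le\gamma\,(Pe)(s_0).$$

Since $\gamma>0$ and every entry of $P$ is positive, $e=0$. Thus $\min_{y'}T_{x,y'}u(s)=u(s)=Lu(s)$ for all $s$, so $x$ is maximizing at every state.

(c) The last paragraph of A.1.3 applies unchanged and proves the first statement. Condition (7) is checked one state at a time, so it is the same for both classes of deviations. By Theorem 4.8, an ordinary $d$ satisfying it has values $u^i$ and admits no profitable state-indexed deviation. In particular it admits no profitable ordinary one. ∎

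### A.3 Proof of Proposition 4.12

*Existence.* We use the truncation argument of Fudenberg and Levine (1983). The perfect-recall joint policies form a countable product of simplices, which is a compact metrizable space. Let $J^i_n$ be the expected discounted return over the first $n$ steps. It is a polynomial in finitely many coordinates, and

$$|J^i-J^i_n|\le\frac{\gamma^n\max|r^i|}{1-\gamma}.$$

Hence $J^i$ is continuous, and $J^i_n(d_n)\to J^i(d)$ whenever $d_n\to d$.

The $n$-step game is finite and has perfect recall, so it has an equilibrium $d_n$. Extend $d_n$ arbitrarily to all remaining histories, and pass to a convergent subsequence. For each fixed unilateral deviation, the equilibrium inequality passes to the limit. The limit is therefore a $\mu$-equilibrium.

*Non-existence for ordinary policies.* Let $N=1$ and $\gamma\in(0,1)$. The states are *start*, an absorbing state *end*, and $(k,j)$ for $k\in\{0,1\}$ and $j\in\{1,2\}$. Take $A=\{0,1\}$, $B=S$ and $f(s,b)=b$, so that Assumption 4.4 holds. Let $\mu$ be concentrated on *start*. Play proceeds as follows.

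- At *start*, the adversary's action selects $k$ through a fixed surjection $B\to\{0,1\}$, and the state becomes $(k,1)$.
- At $(k,1)$, action $k$ leads to $(k,2)$ and the other action leads to *end*.
- At $(k,2)$, action $k$ earns $1$, and both actions lead to *end*.

All other rewards are zero. Against any adversary policy, always playing the more likely value of $k$ earns at least $\gamma^2/2$. Against any ordinary $\pi$, the adversary can fix an observation $o$, select $k$ with $\pi(k\mid o)\le\frac12$, and report $o$ from then on. This holds the return to at most $\gamma^2/4$. A $\mu$-equilibrium would thus satisfy $\gamma^2/2\le J\le\gamma^2/4$, which is impossible. ∎
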